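\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\risk}{\mathfrak{r}}

\title{Minimax estimation of the Randi\'c index of sparse networks and a sharp degree threshold for root-$n$ inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Randi\'c index is a widely used summary of a network. In a random graph with independent edges, its population version depends on the structure of the model and not on its sparsity. We determine how accurately this parameter can be learned from one graph on $n$ nodes, when the edge probabilities are at most $n^{-1/2}$ and the expected degrees are at least $\lambda\le n^{o(1)}$. Uniformly consistent estimation is possible if and only if $\lambda\log n\to\infty$, and in this whole range we find the exact exponent of the minimax risk. If also $\lambda=o(\log n)$, the risk is $\exp(-(2+o(1))\sqrt{\lambda\log n})$, and for the harmonic index the constant $2$ becomes $2\sqrt2$. If $\lambda=c\log n$, the risk for the Randi\'c index is $n^{-1/2+o(1)}$ exactly when $c\ge c_*$, where $c_*\in(0.089,0.102)$ is determined by an extremal problem for analytic functions. Above this threshold, for comparable edge probabilities tending to zero, we construct an asymptotically exact test that the parameter equals a given value below its maximum.
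\end{abstract}

\section{Introduction}

Large networks are usually described and compared through a few summary statistics. Two classical ones are the Randi\'c index \cite{R75,BE98} and the harmonic index \cite{F87},
\[
\mathcal R=\sum_{\{i,j\}\in\mathcal E}\frac1{\sqrt{d_id_j}},\qquad
\mathcal H=\sum_{\{i,j\}\in\mathcal E}\frac2{d_i+d_j},
\]
where $\mathcal E$ is the edge set and $d_i$ is the degree of node $i$. The Randi\'c index began as a measure of molecular branching and is now also used to quantify the heterogeneity of networks \cite{E10}.

The behavior of these statistics in the Erd\H{o}s--R\'enyi graph was explored numerically in \cite{MMRS20}. Yuan \cite{Y23} found their limits when edges appear independently with probabilities $p_nf_{ij}$, assuming $\epsilon<f_{ij}\le1$ and $np_n\log2\ge\log n$. The limits depend on $f$ alone, so they are structural parameters which can be compared across networks of different densities. Yuan asked for a test of whether the Randi\'c index equals a given number, and pointed out that a small value of $\mathcal R$ is hard to interpret in a sparse network. A theorem of Eslava, Sigarreta and Siri-J\'egousse \cite{ESS24} makes the difficulty precise. In $\mathcal G(n,\lambda/n)$, the ratio $2\mathcal R/n$ tends to $(\E\sqrt X)^2/\lambda<1$, where $X$ is Poisson with mean $\lambda$, although the population value is $1$. Asymptotic normality of suitably centered degree-based indices is proved in \cite{Y24}. These works describe the statistics themselves. They leave open how much a sparse graph reveals about the underlying parameters, and how that information should be extracted.

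In this paper we answer these questions at the level of exact exponents. Suppose that the edge probabilities are at most $n^{-1/2}$ and the expected degrees are at least $\lambda\le n^{o(1)}$. No other structure is imposed. We show that the population Randi\'c index has two thresholds. It can be estimated consistently exactly when $\lambda\log n\to\infty$, which includes graphs in which almost every node is isolated. It can be estimated at rate $n^{-1/2+o(1)}$ exactly when $\lambda\ge(c_*-o(1))\log n$, for a constant $c_*\in(0.089,1/\pi^2]$. We determine the minimax exponent everywhere between the thresholds, in closed form when $\lambda\le(\log n)/(\pi^2+4)$. The harmonic index turns out to be strictly easier to estimate in this range. Finally, in Yuan's model with $p_n\to0$, we give the requested test above the second threshold, for any null value other than the maximal one. Below that threshold, no procedure has the same precision for all $\epsilon$.

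Our methods draw on the theory of functional estimation for discrete distributions. Estimators defined by linear programs appear in \cite{VV11}, and lower bounds from two priors in \cite{LNS99}. Our linear program is a weighted form of the approximation problem behind support size estimation. For that problem Wu and Yang \cite{WY19} found an exponent of the same square-root form, up to a constant factor. The combination of duality with the three-lines theorem, and the use of functions such as $e^{-a/\zeta}$ to build priors, follow \cite{MS13,PSW17,PW19}. Those results concern linear or separable functionals of independent observations. The Randi\'c index couples the unknown expected degrees of adjacent nodes, and the observed degrees are dependent. We reduce it to a one-dimensional problem without loss in the exponent, and show by a graph construction that the reduction is sharp.

Section \ref{main} defines the estimators and states the minimax results. Section \ref{app} treats confidence intervals and tests. All proofs are in Section \ref{proof}.

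\medskip
Notations: $C$ is a positive constant whose value may change. We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from $0$ and $\infty$, and $a_n\sim b_n$ if it tends to $1$. The symbols $O_P$ and $o_P$ have their usual meaning. Let $\Po_k(m)=e^{-m}m^k/k!$, and let $\Bin(l,\theta)$ denote a binomial random variable. The unit mass at $x$ is $\mathsf D_x$. We set $\nabla h(k)=h(k+1)-h(k)$; for a function of two variables, $\nabla$ acts on the first.

\section{Estimation of the Randi\'c index and the harmonic index}\label{main}

Let $P$ be a symmetric $n\times n$ matrix of probabilities with zero diagonal. We observe an adjacency matrix $A$ whose entries $A_{ij}$, $i<j$, are independent with $\PP(A_{ij}=1)=P_{ij}$. Put $d_i=\sum_jA_{ij}$ and $\mu_i=\sum_jP_{ij}$. The normalized population Randi\'c and harmonic indices are
\[
\rho(P)=\frac1n\sum_{i\ne j}\frac{P_{ij}}{\sqrt{\mu_i\mu_j}},\qquad
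\eta(P)=\frac1n\sum_{i\ne j}\frac{2P_{ij}}{\mu_i+\mu_j}.
\]
They satisfy $0<\eta\le\rho\le1$ and do not change when $P$ is multiplied by a constant. They are the leading terms of $2\mathcal R/n$ and $2\mathcal H/n$ found in \cite{Y23}. For $\lambda>0$ let
\[
\mathcal P_n(\lambda)=\Big\{P:\ \min_i\mu_i\ge\lambda,\ \max_{i,j}P_{ij}\le n^{-1/2}\Big\},\qquad
\risk_n(\rho,\lambda)=\inf_{\tilde\rho}\sup_{P\in\mathcal P_n(\lambda)}\E|\tilde\rho(A)-\rho(P)|,
\]
where the infimum is over all estimators. Define $\risk_n(\eta,\lambda)$ in the same way. The class allows zero entries, arbitrary community structure, and hubs with expected degree of order $\sqrt n$.

Our estimators start from the identity
\[
\frac1{\sqrt{xy}}=\frac1\pi\int_0^1\Big(\frac1{x+\theta y}+\frac1{y+\theta x}\Big)\frac{d\theta}{\sqrt\theta}.
\]
It shows that both parameters have the form
\begin{equation}\label{mix}
\frac1n\sum_{i\ne j}P_{ij}\int_{[0,1]}\frac{\omega(d\theta)}{\mu_i+\theta\mu_j},
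\end{equation}
with $\omega(d\theta)=\frac2\pi\theta^{-1/2}d\theta$ for $\rho$ and $\omega=2\mathsf D_1$ for $\eta$. The denominator is the mean of $d_i+\Bin(d_j,\theta)$, which is nearly Poisson. So we need to estimate the reciprocal of a single Poisson mean.

Let $K=\lceil\log^2n\rceil$ and $B=\sqrt n/K^4$. For $0<\lambda\le\log n$ put
\begin{equation}\label{w}
w_k=\inf_{0<r\le1}r^{-k}e^{-\lambda(1-r)}=
\begin{cases}e^{-\lambda}(e\lambda/k)^k,&k<\lambda,\\ 1,&k\ge\lambda,\end{cases}
\end{equation}
where $w_0=e^{-\lambda}$. Consider the deterministic linear program
\begin{equation}\label{lp}
v_n(\lambda)=\min_{u_0=1,\ u_1,\dots,u_K\in\mathbb R}\ \max\Big\{\sup_{m\ge\lambda}\Big|\sum_{k=0}^Ku_k\Po_k(m)\Big|,\ \max_{1\le k\le K}\frac{|u_k|\sqrt{w_k}}B\Big\}.
\end{equation}
Given any lower bound $\lambda$ on the expected degrees, let $\bar\lambda=\min\{\lambda,\log n\}$ for $\rho$ and $\bar\lambda=\min\{2\lambda,\log n\}$ for $\eta$. Take a minimizer $u$ of \eqref{lp} at $\bar\lambda$, set $u_k=0$ for $k>K$, and define
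\begin{gather}
h(k)=\frac{1-u_{k+1}}{k+1},\qquad
H(k,l)=\int\E\big[h(k+\Bin(l,\theta))+h(l+\Bin(k,\theta))\big]\,\omega(d\theta),\nonumber\\
T=\sum_{\{i,j\}\in\mathcal E}H(d_i-1,d_j-1).\label{T}
\end{gather}
The estimator is $T/n$, denoted by $\hat\rho$ or $\hat\eta$. It is again a degree-based topological index.

The accuracy is governed by an extremal problem. Let $\mathbb H=\{\re\zeta>0\}$ and $\mathbb D=\{|1-\zeta|<1\}$. Call a holomorphic function $L$ on $\mathbb H$ \emph{$(\lambda,a)$-admissible} if
\[
|L(\zeta)|\le e^{-\lambda\re\zeta}\ \text{ on }\mathbb H,\qquad
|L(\zeta)|^2\le e^{-a-\lambda(1-|1-\zeta|^2)}\ \text{ on }\mathbb D.
\]
For $c>0$ define
\begin{gather*}
\gamma(c)=\inf\Big\{-\frac1a\log|L(t)|:\ a>0,\ t\ge1,\ L\text{ is $(ca,a)$-admissible}\Big\},\\
\Lambda_n(\lambda)=\min\Big\{\gamma\Big(\frac\lambda{\log n}\Big),\frac12\Big\}\log n.
\end{gather*}

\begin{Theorem}\label{t1}
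Let $0<\lambda_n\le n^{o(1)}$.
\begin{enumerate}
\item[(a)] If $\lambda_n\log n=O(1)$, then $\risk_n(\rho,\lambda_n)$ and $\risk_n(\eta,\lambda_n)$ are bounded away from zero for large $n$.
\item[(b)] If $\lambda_n\log n\to\infty$, then
\[
\risk_n(\rho,\lambda_n)=\exp\big(-(1+o(1))\Lambda_n(\lambda_n)\big),
\]
and $\hat\rho$ attains this rate.
\item[(c)] If $\lambda_n\log n\to\infty$, the maximal risk of $\hat\eta$ is at most $\exp(-(1+o(1))\Lambda_n(2\lambda_n))$. If also $\lambda_n=o(\log n)$, then $\risk_n(\eta,\lambda_n)=\exp(-(1+o(1))\Lambda_n(2\lambda_n))$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{t2}
The function $\gamma$ is continuous and strictly increasing, and $\gamma(c)/c$ is nonincreasing. For $0<c\le1/(\pi^2+4)$,
\begin{equation}\label{closed}
\gamma(c)=\sqrt{c(1-\pi^2c)}+\frac1\pi\arcsin(\pi\sqrt c).
\end{equation}
The equation $\gamma(c_*)=1/2$ has a unique solution, and $0.089<c_*\le1/\pi^2<0.102$.
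\end{Theorem}

Formula \eqref{closed} covers all exponents up to $0.46$. We do not have a closed form for the remaining ones, or for $c_*$. Since \eqref{closed} gives $\gamma(c)\sim2\sqrt c$ as $c\to0$, the two theorems have the following consequence.

\begin{Corollary}\label{c1}
If $\lambda_n\log n\to\infty$ and $\lambda_n=o(\log n)$, then
\[
\risk_n(\rho,\lambda_n)=e^{-(2+o(1))\sqrt{\lambda_n\log n}},\qquad
\risk_n(\eta,\lambda_n)=e^{-(2\sqrt2+o(1))\sqrt{\lambda_n\log n}}.
\]
For fixed $c>0$, the risk $\risk_n(\rho,c\log n)$ is $n^{-\gamma(c)+o(1)}$ if $c<c_*$, and $n^{-1/2+o(1)}$ if $c\ge c_*$.
\end{Corollary}

We give two examples. First let $\lambda$ be fixed. Then $2\mathcal R/n$ is inconsistent even for the Erd\H{o}s--R\'enyi graph, whereas the error of $\hat\rho$ decays faster than every power of $1/\log n$. Thus sparsity and heterogeneity can be told apart at bounded degree.

Next let $\lambda_n=(\log n)/(2\pi^2)$. Then
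\[
\risk_n(\rho,\lambda_n)=n^{-\frac14-\frac1{2\pi}+o(1)},\qquad \risk_n(\eta,\lambda_n)\le n^{-\frac12+o(1)}.
\]
Both parameters are free of the sparsity, but the harmonic index is easier to learn by a power of $n$. The reason can be seen in \eqref{mix}: its denominator always pools the full degrees of two nodes.

\section{Application to confidence intervals and tests}\label{app}

The value of the linear program supplies a confidence interval whenever consistent estimation is possible. Let
\[
I_n(\lambda)=\big\{x:\ |x-\hat\rho|\le2v_n(\bar\lambda)+Kn^{-1/2}\big\}.
\]

\begin{Corollary}\label{c2}
Suppose $\lambda_n\le n^{o(1)}$ and $\lambda_n\log n\to\infty$. Uniformly over $\mathcal P_n(\lambda_n)$, the interval $I_n(\lambda_n)$ contains $\rho(P)$ with probability tending to one. Its length is at most $\exp(-(1+o(1))\Lambda_n(\lambda_n))$. There is also an estimator which does not use $\lambda_n$ and whose error obeys the same bound with probability tending to one, uniformly over $\mathcal P_n(\lambda_n)$.
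\end{Corollary}

Now we turn to the model of \cite{Y23}. Let $\mathcal F_n(p_n,\epsilon,c)$ be the set of matrices $P_{ij}=p_nf_{ij}$ with $\epsilon\le f_{ij}\le1$ for $i\ne j$ and $\min_i\mu_i\ge c\log n$. Let $T$ be the statistic \eqref{T} for the Randi\'c index with $\lambda=c\log n$. Writing $\mathcal G$ for the observed graph, define the edge-deletion jackknife
\[
\hat\sigma^2=\sum_{e\in\mathcal E}\big(T(\mathcal G)-T(\mathcal G-e)\big)^2.
\]

\begin{Theorem}\label{t3}
(a) Fix $c>c_*$ and $\epsilon>0$. Let $p_n\to0$ and $P=P^{(n)}\in\mathcal F_n(p_n,\epsilon,c)$. Then $n(\hat\rho-\rho(P))$ and $\hat\sigma$ are $O_P(p_n^{-1/2})$. If also $\limsup\rho(P)<1$, then
\[
\frac{n(\hat\rho-\rho(P))}{\hat\sigma}\ \text{ converges in distribution to }N(0,1).
\]
(b) Fix $0<c<c_*$. There are $\epsilon,\xi>0$ and $p_n\asymp(\log n)/n$ such that every sequence of estimators $\tilde\rho$ satisfies
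\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal F_n(p_n,\epsilon,c),\ \rho(P)\le0.95}\PP\big(|\tilde\rho-\rho(P)|>n^{-1/2+\xi}\big)\ge\frac12.
\]
\end{Theorem}

For a fixed $\rho_0<1$, reject the hypothesis $\rho(P)=\rho_0$ when $n|\hat\rho-\rho_0|/\hat\sigma$ exceeds the two-sided normal critical value. Under the conditions of (a), this test has the nominal asymptotic level, and its power tends to one when $n\sqrt{p_n}|\rho(P)-\rho_0|\to\infty$. It uses none of $p_n$, $f$ and $\epsilon$. The choice $c=0.102$ works whenever all expected degrees are at least $0.102\log n$, which is well below the connectivity threshold. By (b), the constant $c_*$ in (a) cannot be lowered for any estimator.

\section{Proof of main results}\label{proof}

We first solve the extremal problem. The upper bounds then take two steps: (a) bound $v_n$ by duality; (b) bound the bias and variance of $T$ in terms of $v_n$. For the lower bounds we convert an admissible function into two nearly indistinguishable random graph models.

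\medskip\noindent
{\bf Proof of Theorem \ref{t2}:} (I) \emph{Monotonicity.} Admissibility is preserved when $\lambda$ or $a$ decreases, and the parameters add when admissible functions are multiplied. The function $e^{-\lambda\zeta-a/\zeta}$ is $(\lambda,a)$-admissible, since $\re(1/\zeta)>1/2$ on $\mathbb D$ and $1-|1-\zeta|^2\le2\re\zeta$. Thus $\gamma$ is finite. The ratio $\gamma(c)/c$ is the infimum of $-\lambda^{-1}\log|L(t)|$ over $(\lambda,\lambda/c)$-admissible functions, so it is nonincreasing.

Let $0<\delta<1$ and $\kappa=1-\delta$. If $L$ is $(\lambda,a)$-admissible, then $e^{\delta\lambda/2}L(\delta+\kappa\zeta)$ is $(\kappa\lambda,a)$-admissible. Indeed, the first condition is clear, and on $\mathbb D$ its squared modulus is at most $\exp(-a-\kappa\lambda(1-\kappa|1-\zeta|^2))$. The map $t\mapsto\delta+\kappa t$ is a bijection of $[1,\infty)$. Hence $\gamma(\kappa c)\le\gamma(c)-\delta c/2$. Together with $\gamma(\kappa c)\ge\kappa\gamma(c)$, this proves strict monotonicity and continuity.

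(II) \emph{A lower bound for $\gamma$.} Put $\gamma_0(c)=\min_{0<x\le1/2}(c\pi\cot\pi x+x)$. For $c\le1/\pi^2$ the minimum is attained where $\sin\pi x=\pi\sqrt c$, and it equals the right side of \eqref{closed}. For a $(\lambda,a)$-admissible $L$, consider
\[
L(1/w)\exp(\lambda\pi\cot\pi w+aw),\qquad 0<\re w<1/2.
\]
The function $\pi\cot\pi w-1/w$ is bounded on the closed strip and purely imaginary on $\re w=0$. On $\re w=1/2$ we have $\re\cot\pi w=0$ and $|L(1/w)|\le e^{-a/2}$. So the displayed function is bounded, with boundary modulus at most one. By the Phragm\'en--Lindel\"of principle,
\begin{equation}\label{PL}
|L(t)|\le\exp\big(-\lambda\pi\cot(\pi/t)-a/t\big)\le e^{-a/t},\qquad t\ge2.
\end{equation}
Also $|L(t)|\le e^{-a/2}$ for $1\le t\le2$. Therefore $\gamma\ge\gamma_0$, and in particular $\gamma(1/\pi^2)\ge1/2$.

(III) \emph{An upper bound for $\gamma$.} Fix $0<\tau\le1$ and $b\ge\pi^2+4\tau$, and let $I(\tau)=1-\tau+\tau\log\tau$. We claim that
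\begin{equation}\label{gup}
\gamma(c)/c\le b\,\gamma_0(1/b)\qquad\text{for }c=1/(b-I(\tau)).
\end{equation}
Let $\lambda$ be large, with $\tau\lambda$ an integer. The density
\[
\varrho(s)=\frac\lambda{2\pi}\Big(b-\frac{\pi^2}{\cosh^2\pi s}-\frac\tau{1/4+s^2}\Big)
\]
is positive for $s\neq0$ and at most $\lambda b/(2\pi)$. Define $y_k>0$ by $\int_0^{y_k}\varrho=k-1/2$ for $k\ge1$, and let $Y=\{\pm y_k\}$. The $y_k$ grow linearly, so we may define
\[
\mathcal B(w)=\prod_{k\ge1}\frac{(w-1/2)^2+y_k^2}{(w+1/2)^2+y_k^2},\qquad
L(\zeta)=e^{-\lambda\zeta}\,\mathcal B(1/\zeta)\Big(\frac{1-\zeta}{1+\zeta}\Big)^{\tau\lambda}.
\]
Clearly $|L(\zeta)|\le e^{-\lambda\re\zeta}$ on $\mathbb H$. For $w=x+iy$ with $0<x\le1/2$, we have $-\log|\mathcal B(w)|=\sum_{s\in Y}G_w(s)$, where
\[
G_w(s)=\frac12\log\frac{(1/2+x)^2+(s-y)^2}{(1/2-x)^2+(s-y)^2}.
\]
The following integrals are over $\mathbb R$:
\[
\int\frac{G_w(s)}{2\pi}ds=x,\quad
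\int\frac{G_w(s)\,ds}{2\pi(1/4+s^2)}=\log\Big|\frac{1+w}{1-w}\Big|,\quad
\int\frac{\pi G_w(s)\,ds}{2\cosh^2\pi s}=\re\Big(\frac1w-\pi\cot\pi w\Big).
\]
The first is elementary. When $x<1/2$, evenness of the weights shows that the other two are the real parts of
\[
\frac1{2\pi i}\int_{\re z=1/2}k(z)\log\frac{z+w}{z-w}\,dz,\qquad k(z)=\frac1{z(1-z)}\ \text{ and }\ k(z)=\frac{\pi^2}{\sin^2\pi z}.
\]
Moving the contour to the right gives $\log\frac{1+w}{1-w}$ and $\sum_{j\ge1}(\frac1{j-w}-\frac1{j+w})=\frac1w-\pi\cot\pi w$. The case $x=1/2$ follows by continuity. Consequently
\begin{equation}\label{pot}
-\log|L(1/w)|=\lambda\re(bw+\pi\cot\pi w)+D(w),\qquad D(w)=\sum_{s\in Y}G_w(s)-\int G_w\varrho.
\end{equation}

The number of points of $Y$ in any bounded interval differs from its $\varrho$-mass by at most one. The superlevel sets of $G_w$ are intervals, so integration over levels gives $|D(w)|\le\max G_w$. For fixed real $w<1/2$, this bound does not depend on $\lambda$. For $x=1/2$, apply the same argument to $\min\{G_w,\frac12\log(1+\lambda^2)\}$. This truncation lowers $\int G_w\varrho$ by at most
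\[
\frac{\lambda b}{2\pi}\int_{|s|<1/\lambda}\log\frac1{\lambda|s|}\,ds=\frac b\pi.
\]
Hence $D(w)\ge-\log(C\lambda)$ on $\re w=1/2$. By \eqref{pot}, $|L|\le C\lambda e^{-b\lambda/2}$ on $\partial\mathbb D\setminus\{0\}$. Since $L$ is bounded and has a zero of order $\tau\lambda$ at $1$, Schwarz's lemma yields
\[
|L(\zeta)|\le C\lambda e^{-b\lambda/2}|1-\zeta|^{\tau\lambda}\qquad\text{on }\mathbb D.
\]
As $\tau\log r+1-r\le I(\tau)$ for $0<r\le1$, the function $L/(C\lambda)$ is $(\lambda,(b-I(\tau))\lambda)$-admissible. Evaluate \eqref{pot} at the minimizer of $bx+\pi\cot\pi x$, which is smaller than $1/2$, and let $\lambda\to\infty$. This proves \eqref{gup}.

Taking $\tau=1$ gives $\gamma\le\gamma_0$ on $(0,1/(\pi^2+4)]$, and \eqref{closed} follows. Taking $\tau=2/5$ and $b=\pi^2+8/5$ gives $c=0.088998\ldots$ and $b\gamma_0(1/b)=5.602\ldots$. Since $\gamma(c)/c$ is nonincreasing, $\gamma(0.089)\le0.089\times5.603<1/2$. \qed

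\medskip
Three lemmas prepare the upper bounds in Theorem \ref{t1}.

\begin{Lemma}\label{l1}
Fix $\kappa\in(1/2,1)$. For large $n$ and all $2/\log n\le\lambda\le\log n$,
\[
v_n(\lambda)\le C_\kappa\exp\big(-\kappa^4\gamma(\lambda/\log n)\log n\big).
\]
\end{Lemma}

\begin{proof}
Give $C_0[\lambda,\infty)\times\mathbb R^K$ the maximum norm, and let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^K$. Then $v_n(\lambda)$ is the distance from $(\Po_0,0)$ to the span of $(\Po_k,\mathbf e_k\sqrt{w_k}/B)$, $1\le k\le K$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\nu$ on $[\lambda,\infty)$ of total variation at most one such that the numbers $\nu_k=\int\Po_k\,d\nu$ satisfy
\[
\nu_0=v_n(\lambda),\qquad\sum_{k=1}^K|\nu_k|w_k^{-1/2}\le1/B.
\]
For $\re z<1$ let $\Psi(z)=\int e^{-m(1-z)}\nu(dm)$, which equals $\sum_k\nu_kz^k$ when $|z|<1$. Define
\[
L(\zeta)=\tfrac12\big[\Psi(\kappa^2(1-\zeta))-\Psi(\kappa(1-\zeta))\big].
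\]
Then $|L(\zeta)|\le e^{-\kappa^2\lambda\re\zeta}$ on $\mathbb H$. By \eqref{w}, $|z|^k\le w_k^{-1/2}e^{-\lambda(1-|z|^2)/2}$ for $|z|<1$. Moreover $\sum|\nu_k|\le1$, $w_k=1$ for $k>K$, and $\nu_0$ cancels in $L$. So on $\mathbb D$,
\[
|L(\zeta)|\le\tfrac12(B^{-1}+\kappa^K)e^{-\lambda(1-|1-\zeta|^2)/2}.
\]
For large $n$, it follows that $L$ is $(\kappa^2\lambda,a)$-admissible with $a=2\log B\in[\kappa\log n,\log n]$. The definition of $\gamma$ and Theorem \ref{t2} give
\begin{equation}\label{supL}
\sup_{t\ge1}|L(t)|\le e^{-a\gamma(\kappa^2\lambda/a)}\le\exp\big(-\kappa^3\gamma(\lambda/\log n)\log n\big).
\end{equation}
Since $\Psi(0)=\nu_0$ and $\Psi(-\infty)=0$, Frullani's integral gives
\[
\frac{\nu_0}2\log\frac1\kappa=\int_0^\infty L(1+s)\frac{ds}s
\le\sup_{t\ge1}|L(t)|^\kappa\int_0^\infty|L(1+s)|^{1-\kappa}\frac{ds}s.
\]
For $s\le1$, the power series gives $|L(1+s)|\le s$. For $s\ge1$, \eqref{PL} and $a\lambda\ge1$ give $|L(1+s)|\le\min\{e^{-\kappa^2\lambda s},e^{-1/(2\lambda s)}\}$. Using $\lambda s$ as the variable in this second range, we see that the last integral is at most $C_\kappa$. Now apply \eqref{supL}.
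\end{proof}

In the next two lemmas $w_k$ is taken at $\bar\lambda$. It is nondecreasing in $k$ and at least $1/n$. The constants do not depend on $\lambda$ or $P$, and $n$ is large.

\begin{Lemma}\label{l2}
Let $m>0$, and let $S$ be a sum of independent Bernoulli and Poisson variables with $\E S\ge m-1$.
\begin{enumerate}
\item[(i)] $\E(S+1)^{-j}\le C_j(1+m)^{-j}$ for each integer $j\ge1$.
\item[(ii)] If $m\ge\bar\lambda$, then $\E w_S^{-1}\le CK$.
\item[(iii)] If $0\le Z\le n$ and $\E Z\le CK$, then $\E[Z(S+1)^{-j}]\le CK^{j+1}m^{-j}$ for $j=1,2$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We have $\E r^S\le e^{1-m(1-r)}$ for $0\le r\le1$. Thus
\[
\E\frac1{(S+1)\cdots(S+j)}=\int_0^1\frac{t^{j-1}}{(j-1)!}\E(1-t)^S\,dt\le\frac e{m^j}.
\]
Together with $(S+1)^{-j}\le1$, this gives (i). If $m\ge\bar\lambda$, Chernoff's bound gives $\PP(S=k)\le ew_k$. Hence $\E w_S^{-1}\le1+e\lceil\bar\lambda\rceil$, which is (ii). Finally,
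\[
\E[Z(S+1)^{-j}]\le(K/m)^j\E Z+n\PP(S+1<m/K).
\]
The last term vanishes if $m\le K$. Otherwise it is at most $n2^{m/K}e^{1-m/2}\le m^{-2}$.
\end{proof}

Write $h=h_0-h_1$, where $h_0(k)=1/(k+1)$ and $h_1(k)=u_{k+1}/(k+1)$. Correspondingly $H=H_0-H_1$ and $T=T_0-T_1$. For the harmonic index, $H_0(k,l)=4/(k+l+1)$. For the Randi\'c index, use $h_0(k)=\int_0^1(1-t)^kdt$ and substitute $s=\theta t$ to get
\begin{equation}\label{H0}
H_0(k,l)=\frac2\pi\int_0^1\!\!\int_0^1\frac{(1-t)^k(1-s)^l}{\sqrt{st}}\,ds\,dt=2g(k)g(l),\qquad g(k)=\frac{\Gamma(k+1)}{\Gamma(k+3/2)}.
\end{equation}
Here $g(k)=(k+1)^{-1/2}(1+O(\frac1{k+1}))$ and $g(k)-g(k-1)=-g(k)/(2k)$.

For a pair $e=\{i,j\}$, let $\Delta_eF$ be the value of $F$ with $A_e=1$ minus its value with $A_e=0$. The Efron--Stein inequality \cite{ES81,S86} implies
\begin{equation}\label{ES}
\operatorname{Var}F\le\mathcal V(F):=\sum_eP_e\,\E(\Delta_eF)^2.
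\end{equation}

\begin{Lemma}\label{l3}
Let $\vartheta$ be $\rho(P)$ or $\eta(P)$, and let $T$ be the corresponding statistic. Suppose $p=\max P_{ij}\le1/3$ and $\mu_*=\min\mu_i\ge\lambda$, and put $v=v_n(\bar\lambda)$. Then
\begin{gather*}
\Big|\frac{\E T}n-\vartheta\Big|\le v+\frac{Cp}{1+\mu_*}\Big(1+\frac{v\sqrt n}K\Big),\qquad
\Big|\frac{\E T_0}n-\vartheta\Big|\le e^{-\mu_*}+\frac{Cp}{1+\mu_*},\\
\mathcal V(T_0)\le Cn,\qquad\mathcal V(T_1)\le Cn^2v^2/K^2.
\end{gather*}
\end{Lemma}

\begin{proof}
Put $\beta=vB$. By \eqref{lp}, and because $h_1(r)=0$ for $r\ge K$,
\begin{equation}\label{diff}
|\nabla^jh_0(r)|\le\frac C{(r+1)^{j+1}},\qquad|\nabla^jh_1(r)|\le\frac{C\beta K^jw_r^{-1/2}}{(r+1)^{j+1}},\qquad j=0,1,2.
\end{equation}
Both bounds decrease in $r$.

We begin with the bias. Conditioning on $A_{ij}=1$ gives $\E T=\sum_{i\ne j}P_{ij}\int\E h(N_{ij\theta})\,\omega(d\theta)$. Here $N_{ij\theta}$ is a sum of independent Bernoulli variables with means $P_{ik}$ and $\theta P_{jk}$, $k\ne i,j$. Let $m=\mu_i+\theta\mu_j$, which is at least $\bar\lambda$ on the support of $\omega$. If $X$ is Poisson with mean $m$, then
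\begin{equation}\label{pois}
m\E h(X)=1-\sum_{k=0}^Ku_k\Po_k(m)\in[1-v,1+v],\qquad m\E h_0(X)=1-e^{-m}.
\end{equation}
Replace the Bernoulli variables one at a time by Poisson variables with the same means. By the second-order discrete Taylor formula, a replacement with mean $q$ changes $\E h$ by at most $\frac{q^2}2\E\sup_{r\ge S}|\nabla^2h(r)|$, where $S$ is the sum of the other variables. Then add a Poisson variable with the missing mean $(1+\theta)P_{ij}$. This costs at most $2p\,\E\sup_{r\ge S}|\nabla h(r)|$. At every step $\E S\ge m-3p\ge m-1$, and $\sum q^2\le pm$. By \eqref{diff}, Lemma \ref{l2}(i)--(ii) and the Cauchy--Schwarz inequality,
\[
|\E h(N_{ij\theta})-\E h(X)|\le\frac{Cp(1+\beta K^{5/2})}{(1+m)^2}\le\frac1m\cdot\frac{Cp(1+\beta K^{5/2})}{1+\mu_*}.
\]
The same holds for $h_0$ with $\beta=0$. The bias bounds follow from \eqref{pois}, \eqref{mix} and $\vartheta\le1$.

Now we bound $\mathcal V$. For both indices, the explicit formulas give $H_0(k,l)\le C(k+1)^{-1/2}$ and $|\nabla H_0(k,l)|\le C(k+1)^{-3/2}$. Let $W(k,l)=w_{\min(k,l)}^{-1}$ for the Randi\'c index and $W(k,l)=w_{k+l}^{-1}$ for the harmonic index. For $s=0,1$,
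\[
\nabla H_s(k,l)=\int\E\big[\nabla h_s(k+\Bin(l,\theta))+\theta\nabla h_s(l+\Bin(k,\theta))\big]\,\omega(d\theta).
\]
Since $h_0$ and $\nabla h_0$ have constant sign, \eqref{diff} lets us compare $H_1$ with $H_0$ under the integral. This gives
\[
H_1(k,l)^2\le\frac{C\beta^2W(k,l)}{k+1},\qquad(\nabla H_1(k,l))^2\le\frac{C\beta^2K^2W(k,l)}{(k+1)^3}.
\]
For $e=\{i,j\}$ put $d_i'=d_i-A_{ij}$ and $d_j'=d_j-A_{ij}$. Then
\begin{equation}\label{Delta}
\Delta_eT_s=H_s(d_i',d_j')+\sum_{k\ne j:\,A_{ik}=1}\nabla H_s(d_i'-1,d_k-1)+\sum_{k\ne i:\,A_{jk}=1}\nabla H_s(d_j'-1,d_k-1).
\end{equation}
The first sum has $d_i'$ terms. The pair $(X_k,Y_k)=(d_i'-A_{ik},d_k-A_{ik})$ is independent of $A_{ik}$. By the Cauchy--Schwarz inequality, for $s=1$ the second moments of the first two terms in \eqref{Delta} add up to at most
\[
C\beta^2K^2\Big(\E\frac{W(d_i',d_j')}{d_i'+1}+\sum_{k\ne i,j}P_{ik}\,\E\frac{W(X_k,Y_k)}{(X_k+1)^2}\Big).
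\]
Each $W$ here is at most $n$. It has mean at most $CK$ by Lemma \ref{l2}(ii), applied to each argument in the Randi\'c case and to their sum in the harmonic case. By Lemma \ref{l2}(iii), the display is at most $C\beta^2K^5/\mu_i$. The last sum in \eqref{Delta} is symmetric. Since $\sum_{i,j}P_{ij}/\mu_i=n$, we obtain $\mathcal V(T_1)\le C\beta^2K^5n\le Cn^2v^2/K^2$. The same calculation without the factors $\beta$, $K$ and $W$, using Lemma \ref{l2}(i), gives $\mathcal V(T_0)\le Cn$.
\end{proof}

\noindent
{\bf Proof of Theorem \ref{t1}:} (I) \emph{Upper bounds.} By Lemma \ref{l3} and \eqref{ES}, $\E|T/n-\vartheta|\le C(v_n(\bar\lambda_n)+n^{-1/2})$ on $\mathcal P_n(\lambda_n)$. If $\lambda_n\log n\to\infty$, then $\Lambda_n(\lambda_n)\to\infty$. Lemma \ref{l1} with $\kappa$ arbitrarily close to one proves the upper bounds in (b) and (c). The truncation of $\bar\lambda_n$ at $\log n$ is harmless because $\gamma(1)>1/2$.

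\smallskip
(II) \emph{A two-block model.} Write $\lambda=\lambda_n$. By passing to subsequences, we may assume $\lambda/\log n\to c\in[0,\infty]$. Split the nodes into sets $V_1,V_2$ of sizes $N_1=\lceil n/2\rceil$ and $N_2=\lfloor n/2\rfloor$. Given $x_i\ge\lambda$ for $i\in V_1$ and $b_1,b_2\ge0$, let
\begin{equation}\label{block}
P_{ij}=\frac{x_i}{N_2}\quad(i\in V_1,\ j\in V_2),\qquad P_{ij}=\frac{b_r}{N_r-1}\quad(i\ne j\in V_r,\ r=1,2).
\end{equation}
The expected degrees are $x_i+b_1$ on $V_1$ and $N_2^{-1}\sum x_i+b_2$ on $V_2$. All of them are at least $\lambda$. All parameters below are at most $n^{o(1)}$, so $P\in\mathcal P_n(\lambda)$.

Suppose first that $c\ge c_*$. Take $x_i=\lambda$, $b_1=s\lambda$ and $b_2=0$. Then
\[
\rho(P)=\frac{2\sqrt{N_1N_2}}{n\sqrt{1+s}}+\frac{N_1s}{n(1+s)},
\]
whose derivative at $s=1$ tends to $1/8-2^{-5/2}\ne0$. The graph laws at $s=1$ and $s=1+(n\lambda\log n)^{-1/2}$ have Kullback--Leibler divergence $O(1/\log n)$. Hence $\risk_n(\rho,\lambda)\ge n^{-1/2-o(1)}$, as required.

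In (III)--(V) we assume $c<c_*$ and $\lambda\log n\to\infty$. Set $\gamma(0)=0$. Fix $\delta\in(0,1/10)$ with $(1+8\delta)\gamma(c)<1/2$, and put
\[
\kappa=1-\delta,\quad\lambda'=\lambda/\kappa,\quad a=(1+2\delta)\log n,\quad M=6\delta^{-1}\log n,\quad\Lambda=\Lambda_n(\lambda).
\]
Constants may depend on $c$ and $\delta$, the weights $w_k$ are taken at $\lambda$, and $n$ is large.

\smallskip
(III) \emph{A signed measure.} We choose a $(\lambda',a)$-admissible $L$ that is nonnegative on $(0,\infty)$. We also choose an interval $[s_0,s_1]\subset[1,\infty)$, with $s_1/s_0>1$ independent of $n$, on which
\begin{equation}\label{big}
L(s)\ge e^{-(1+5\delta)\Lambda},\qquad1\le\lambda's\le2\Lambda.
\end{equation}
If $c=0$, then $\Lambda\sim2\sqrt{\lambda\log n}$. We take $L(\zeta)=e^{-\lambda'\zeta-a/\zeta}$, $s_0=\sqrt{a/\lambda'}$ and $s_1=(1+\delta)s_0$. If $c>0$, the definition of $\gamma$ and continuity give a fixed $(ca_0,a_0)$-admissible $L_0$ and a fixed interval on which $|L_0|\ge e^{-(1+\delta)\gamma(c)a_0}$. We take
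\[
L(\zeta)=\big(L_0(\zeta)\overline{L_0(\bar\zeta)}\big)^{\lceil a/(2a_0)\rceil},
\]
which is $(\lambda',a)$-admissible because $ca\ge\lambda'$. In both cases the first inequality in \eqref{big} holds and $\lambda's_0\to\infty$. The bound $\lambda's\le2\Lambda$ follows from $L(s)\le e^{-\lambda's}$.

Let $J(z)=z^6(1+z)^{-8}$ and $F(z)=e^zL(z/\lambda')J(z)$. Then $|F(z)|\le|1+z|^{-2}$ on $\mathbb H$. By Laplace inversion, $F(z)=\int_0^\infty q(y)e^{-zy}dy$, where
\[
q(y)=\frac1{2\pi i}\int_{\re z=r}F(z)e^{zy}dz\qquad\text{for any }r>0.
\]
The function $q$ is real, and letting $r\downarrow0$ gives $|q|\le1/2$. On $[\lambda,\infty)$ define the signed measure $\nu(dx)=\lambda^{-1}q(x/\lambda-1)e^{-\delta x/\kappa}dx$. Its Laplace transform is
\begin{equation}\label{lap}
\mathcal L\nu(t)=\int e^{-tx}\nu(dx)=L(s)J(\lambda's),\qquad s=\delta+\kappa t.
\end{equation}
In particular $\mathcal L\nu(t)\ge0$ for $t\ge0$. We also have
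\begin{equation}\label{mom}
\int x\,d|\nu|\le\lambda\Lambda^7,\qquad\int_{x>M}(1+x)\,d|\nu|\le n^{-5}.
\end{equation}
The second bound follows from the exponential factor in $\nu$ and $\lambda\ge1/\log n$. So does the first when $c>0$. When $c=0$, we have $F(z)=e^{-a\lambda'/z}J(z)$ with $a\lambda'\asymp\Lambda^2$. The sixth-order zero of $J$ absorbs the poles created by three differentiations, so $|F'''(z)|\le C\Lambda^6|1+z|^{-2}$ on $\mathbb H$. Three integrations by parts give $|q(y)|\le C\Lambda^6(1+y)^{-3}$, and the first bound follows.

Put $\nu_k=\int\Po_k\,d\nu$, so that $\sum\nu_kz^k=\mathcal L\nu(1-z)$. By \eqref{lap}, admissibility, Cauchy's estimate and \eqref{w},
\[
|\nu_k|\le n^{-1/2-\delta}\kappa^k\sqrt{w_k},\qquad|\mathcal L\nu(0)|\le n^{-1/2-\delta}.
\]
Let $\tilde\nu=\nu|_{[\lambda,M]}-\nu([\lambda,M])\mathsf D_\lambda$, which has total mass zero, and let $\tilde\nu_k=\int\Po_k\,d\tilde\nu$. We have $|\nu([\lambda,M])|\le2n^{-1/2-\delta}$ and $\Po_k(x)\le w_k$ for $x\ge\lambda$. Also $\sum_{k>M-1}\Po_k(\lambda)\le e^{(e-1)\lambda-M+1}$. With \eqref{mom}, these facts give
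\begin{equation}\label{coef}
|\tilde\nu_k|\le4n^{-1/2-\delta}\sqrt{w_k},\qquad\sum_{k>M-1}|\tilde\nu_k|=o(1/n),\qquad\sum_kk|\tilde\nu_k|\le n^{-1/2}.
\end{equation}
For $t\le1$ we have $\mathcal L\tilde\nu(t)=\sum\tilde\nu_k((1-t)^k-1)$. This and the definition of $\tilde\nu$ give
\begin{equation}\label{lap2}
|\mathcal L\tilde\nu(t)|\le tn^{-1/2}\quad(0\le t\le1),\qquad|\mathcal L\tilde\nu(t)-\mathcal L\nu(t)|\le n^{-1/2}e^{-\lambda t}\quad(t\ge1).
\end{equation}

\smallskip
(IV) \emph{Two indistinguishable priors.} Let $\nu^\pm$ be the positive and negative parts of $\nu$. Define probability measures on $[\lambda,M]$ by
\[
\Pi_\pm=\Lambda^{-8}\nu^\pm|_{[\lambda,M]}+\frac\lambda{\Lambda M}\,\mathrm{Unif}[\lambda,M]+\alpha_\pm\mathsf D_\lambda,
\]
where $\alpha_\pm$ make the total mass one. By \eqref{mom}, $\alpha_\pm\ge1-2/\Lambda$ and both means lie in $[\lambda,(1+2/\Lambda)\lambda]$. Moreover $\Pi_+-\Pi_-=\Lambda^{-8}\tilde\nu$, so by \eqref{coef} the means differ by at most $n^{-1/2}$. In \eqref{block}, draw the $x_i$ independently from $\Pi_+$ or from $\Pi_-$. Take $(b_1,b_2)=(0,0)$ if $c=0$, and $(b_1,b_2)=(\delta\lambda,3\lambda)$ if $c>0$.

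Let $Q_\pm(k)=\int\Po_k\,d\Pi_\pm$. On the unit interval starting at $\max\{k,\lambda\}$, Stirling's formula gives $\Po_k\ge e^{-2}w_k/\sqrt{k+1}$. The uniform component therefore ensures $Q_\pm(k)\ge w_k/\log^Cn$ for $k\le M-1$. By \eqref{coef},
\[
\sum_k\big(\sqrt{Q_+(k)}-\sqrt{Q_-(k)}\big)^2\le\sum_{k\le M-1}\frac{\tilde\nu_k^2}{Q_+(k)}+\sum_{k>M-1}|\tilde\nu_k|=o(1/n).
\]
Thus the $N_1$-fold products of $Q_+$ and $Q_-$ are at total variation distance $o(1)$.

The numbers of neighbors in $V_2$ of the nodes $i\in V_1$ are sufficient for $(x_i)$. Given $(x_i)$, they are independent $\Bin(N_2,x_i/N_2)$ variables. By \cite[Theorem 1]{KHJ05}, the Kullback--Leibler divergence of $\Bin(N,r)$ from the Poisson law with the same mean is at most $r^2/(1-r)$. Replacing all these counts by Poisson variables thus costs $O(M^2/n)=o(1)$ in divergence, uniformly in $(x_i)$. By Pinsker's inequality, the laws of the graph under the two priors are at total variation distance $o(1)$.

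\smallskip
(V) \emph{Separation of the parameters.} Write $\approx$ for equality up to $O(n^{-1/2}\log^Cn)$. Let $y$ be the mean of $\Pi_+$, and put
\[
U_\pm=\int(x+b_1)^{1/2}d\Pi_\pm,\qquad S_\pm=\int(x+b_1)^{-1/2}d\Pi_\pm.
\]
All $x_i$ lie in $[1/\log n,M]$. Apply Chebyshev's inequality to the averages of $x_i$ and $(x_i+b_1)^{\pm1/2}$. With prior probability tending to one,
\begin{equation}\label{rpm}
\rho(P)\approx\rho_\pm:=\frac{U_\pm-b_1S_\pm}{\sqrt{y+b_2}}+\frac{b_1}2S_\pm^2+\frac{b_2}{2(y+b_2)}.
\end{equation}
The three terms come from pairs between the blocks, inside $V_1$ and inside $V_2$. We now use
\[
\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}dt,\qquad\frac1{\sqrt x}=\frac1{\sqrt\pi}\int_0^\infty e^{-tx}t^{-1/2}dt.
\]
Since $\tilde\nu$ has mass zero, \eqref{lap2} gives
\[
\rho_+-\rho_-\approx\frac{\Lambda^{-8}}{\sqrt\pi}\int_1^\infty\frac{e^{-b_1t}\mathcal L\nu(t)}{t^{3/2}}
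\Big[b_1t\Big(\frac{S_++S_-}2-\frac1{\sqrt{y+b_2}}\Big)-\frac1{2\sqrt{y+b_2}}\Big]dt.
\]
The square bracket has constant sign and modulus at least $1/(3\sqrt\lambda)$. For $c=0$ this follows from $y\le2\lambda$. For $c>0$, Jensen's inequality gives $S_\pm\ge(2\lambda)^{-1/2}$, while $y+b_2\ge4\lambda$ and $b_1\to\infty$.

Because $\mathcal L\nu\ge0$, we may bound the modulus of the integral from below by restricting it to $\delta+\kappa t\in[s_0,s_1]$. This is a subinterval of $[1,\infty)$ whose endpoints have ratio at least $s_1/s_0$. On it, \eqref{big} gives $\lambda t\le2\Lambda$, $b_1t\le2\delta\Lambda$ and $J(\lambda's)\ge\Lambda^{-2}/C$. The integral term therefore has modulus at least $\Lambda^{-11}e^{-(1+7\delta)\Lambda}$. By the choice of $\delta$, the error in $\approx$ is negligible, and
\begin{equation}\label{gap}
|\rho_+-\rho_-|\ge4e^{-(1+8\delta)\Lambda}.
\end{equation}
An estimator with error at most $e^{-(1+8\delta)\Lambda}$ would identify the prior on the event \eqref{rpm}. By (IV), every estimator has a larger error with probability at least $1/2-o(1)$, for some $P$ satisfying \eqref{rpm}. Letting $\delta\downarrow0$ completes the proof of (b).

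For (c), let $c=0$. As above, $\eta(P)\approx\eta_\pm:=\int2x(x+y)^{-1}d\Pi_\pm$ with prior probability tending to one, and
\[
\eta_--\eta_+\approx2y\Lambda^{-8}\int_1^\infty e^{-yt}\mathcal L\nu(t)\,dt.
\]
Restrict the integral to $s=\delta+\kappa t\in[s_0/\sqrt2,s_1/\sqrt2]$. There $yt\asymp\Lambda$ and $yt\le\lambda's+C$, so
\[
e^{-yt}L(s)\ge C^{-1}e^{-2\lambda's-a/s}\ge C^{-1}e^{-\sqrt2(2+\delta)\sqrt{a\lambda'}}.
\]
It follows that $\eta_--\eta_+\ge4e^{-\sqrt2(1+8\delta)\Lambda}$. Since $\sqrt2\Lambda\sim\Lambda_n(2\lambda)$, the same testing argument proves (c).

\smallskip
(VI) \emph{Proof of (a).} Suppose that one of the two risks, say $r_n$, tends to zero along a subsequence. Put $\ell_n=\min\{\log(1/r_n),\log\log n\}$, which tends to infinity along it. Eventually $\mathcal P_n(\ell_n/\log n)\subset\mathcal P_n(\lambda_n)$. Parts (b) and (c) then give $e^{-\ell_n}\ge r_n\ge e^{-3\sqrt{\ell_n}}$, a contradiction. \qed

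\medskip\noindent
{\bf Proof of Corollary \ref{c2}:} Let $r=n^{-1/2}+v/K$. By Lemma \ref{l3}, on $\mathcal P_n(\lambda)$ the estimator $\hat\rho$ has bias at most $v+Cr$ and standard deviation at most $Cr$. The radius of $I_n(\lambda)$ is $v+Kr$. By Chebyshev's inequality, it fails to cover with probability $O(K^{-2})$, uniformly in $\lambda>0$. The bound on its length is given by Lemma \ref{l1}.

For the last assertion we use Lepski's method \cite{L90}. Let $l_j=j^2/\log n$ for $1\le j\le\log n$. Take the midpoint of the last nonempty intersection $I_n(l_1)\cap\dots\cap I_n(l_j)$. Let $j_*$ be the largest index with $l_{j_*}\le\lambda_n$. With probability $1-O(K^{-2}\log n)$, all intervals up to $j_*$ contain $\rho(P)$. The error is then at most the length of $I_n(l_{j_*})$. Finally $l_{j_*}\sim\min\{\lambda_n,\log n\}$, so $\Lambda_n(l_{j_*})\sim\Lambda_n(\lambda_n)$ by Theorem \ref{t2}. \qed

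\medskip\noindent
{\bf Proof of Theorem \ref{t3}:} (I) We prove (a) first. Put $\mu=np_n$. Then $\mu\ge c\log n$, and $\mu_i\asymp\mu$ uniformly in $i$. Define
\[
a_i=\mu_i^{-3/2}\sum_kP_{ik}\mu_k^{-1/2},\qquad\psi_{ij}=\frac2{\sqrt{\mu_i\mu_j}}-a_i-a_j,\qquad\sigma^2=\sum_{i<j}P_{ij}\psi_{ij}^2.
\]
Then $\psi_{ij}=O(1/\mu)$ and $\sigma^2=O(1/p_n)$. By \eqref{H0} and \eqref{Delta}, for $e=\{i,j\}$,
\[
\Delta_eT_0=2g(d_i')g(d_j')-\frac{g(d_i')Z_i}{\max\{d_i',1\}}-\frac{g(d_j')Z_j}{\max\{d_j',1\}},\qquad Z_i=\sum_{k\ne i,j}A_{ik}\,g(d_k-A_{ik}),
\]
with $Z_j$ defined symmetrically.

Write $Z\simeq z$ if the $L^r$ norm of $Z/z-1$ is $O(\mu^{-1/2})$ for every fixed $r$, uniformly in the nodes. By H\"older's inequality, such relations may be multiplied. If $S$ is $d_k$ with one edge variable omitted, Rosenthal's inequality gives $S+1\simeq\mu_k$. With Lemma \ref{l2}(i), it follows that $g(S)\simeq\mu_k^{-1/2}$ and $1/\max\{S,1\}\simeq1/\mu_k$.

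The weights $g(d_k-A_{ik})$ in $Z_i$ are independent of the $i$th row of $A$. Conditioning on them and applying Rosenthal's inequality shows that $\sum_{k\ne i,j}(A_{ik}-P_{ik})g(d_k-A_{ik})$ is $O(1)$ in $L^r$. By Minkowski's inequality, so is $\sum_{k\ne i,j}P_{ik}(g(d_k-A_{ik})-\mu_k^{-1/2})$. Hence $Z_i\simeq\sum_kP_{ik}\mu_k^{-1/2}$, the right side being of order $\sqrt\mu$. We conclude that $\E(\Delta_eT_0-\psi_e)^2=O(\mu^{-3})$, and therefore
\begin{equation}\label{lin0}
\mathcal V\Big(T_0-\sum_e\psi_eA_e\Big)=O(n/\mu^2)=o(1/p_n).
\end{equation}

By passing to subsequences, it suffices to consider two cases. If $\mu\le K^2$, Lemma \ref{l1} and $\gamma(\min\{c,1\})>1/2$ give $v\le n^{-1/2-\xi}$ for some $\xi>0$. Lemma \ref{l3} and \eqref{lin0} then yield
\begin{equation}\label{lin}
\E T-n\rho(P)=o(p_n^{-1/2}),\qquad\mathcal V\Big(T-\sum_e\psi_eA_e\Big)=o(1/p_n).
\end{equation}
If $\mu>K^2$, then $\PP(\min_id_i\le K+1)\le n2^{K+1}e^{-\mu_*/2}\to0$. Outside this event, $T_1$ vanishes on $\mathcal G$ and on every $\mathcal G-e$. So we may replace $T$ by $T_0$ in both $\hat\rho$ and $\hat\sigma$. Lemma \ref{l3} gives $\E T_0-n\rho(P)=O(1)$, and \eqref{lin} holds again because $p_n\to0$.

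By \eqref{ES} and \eqref{lin},
\begin{equation}\label{expan}
n(\hat\rho-\rho(P))=\sum_e\psi_e(A_e-P_e)+o_P(p_n^{-1/2}).
\end{equation}
Next, $\hat\sigma^2=\sum_eA_e(\Delta_eT)^2$, and $\Delta_eT$ is independent of $A_e$. So \eqref{lin} gives $\sum_eA_e(\Delta_eT-\psi_e)^2=o_P(1/p_n)$. The sum $\sum_eA_e\psi_e^2$ has mean $\sigma^2$ and variance $O(n/\mu^3)$. Consequently
\begin{equation}\label{sig}
\hat\sigma^2=\sigma^2+o_P(1/p_n).
\end{equation}
This proves the two $O_P$ bounds.

It remains to bound $\sigma^2$ from below. Let $z_i=\mu_i^{-1/2}$, let $\bar z$ be their average, and put $V=\sum_i(z_i-\bar z)^2$. Then
\[
n(1-\rho(P))=\sum_{i<j}P_{ij}(z_i-z_j)^2\le np_nV.
\]
Centering the rows and columns of the full matrix $(\psi_{ij})$ is an orthogonal projection, and it produces the matrix $(2(z_i-\bar z)(z_j-\bar z))$. Hence $\sum_{i,j}\psi_{ij}^2\ge4V^2$. The diagonal contributes $O(n/\mu^2)$, so
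\[
p_n\sigma^2\ge2\epsilon(1-\rho(P))^2-O(1/n).
\]
If $\limsup\rho(P)<1$, then $\sigma^2\asymp1/p_n$. The sum in \eqref{expan} has variance $(1+o(1))\sigma^2$, and its independent summands are uniformly $o(\sigma)$. Lindeberg's theorem and \eqref{sig} complete the proof of (a).

(II) For (b), use the priors in the proof of Theorem \ref{t1} with $\lambda=c\log n$. All off-diagonal entries in \eqref{block} lie between $\delta\lambda/N_1$ and $M/N_2$. Thus $P\in\mathcal F_n(p_n,\epsilon,c)$ for large $n$, with $p_n=M/N_2$ and $\epsilon=c\delta^2/7$. By \eqref{rpm},
\[
\rho_\pm\to\frac1{2\sqrt{1+\delta}}+\frac\delta{2(1+\delta)}+\frac38<0.95.
\]
The conclusion following \eqref{gap} gives (b) for any $0<\xi<1/2-(1+8\delta)\gamma(c)$. \qed

\end{document}
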